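# From Marginal to Finite Shocks: What State-Dependent Local Projections Identify in Nonlinear Adjustment-Cost Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When aggregate shocks are small, state-dependent local projections (LPs) estimate marginal responses. We show that in a micro panel these can determine the responses to large shocks. We study firms with smooth concave payoffs, profits affine in aggregate prices, and an adjustment cost that depends on neither prices nor a latent Markov state. Profits, costs and the latent process are unknown, and choices are invertible in the latent state. Under conditions on the responses, two such economies with the same steady-state panel and the same first-order response to one shock behave identically under every price process in the model's domain. With one endogenous state, the key condition is a sign restriction on the response to news. With several, we need rank conditions, which hold for generic price exposures when the latent state is persistent and the shock moves at least two prices independently. A minimum-distance estimator over a compact class is consistent for finite-shock responses even as the observed shocks shrink to zero.

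## 1 Introduction

Identified macroeconomic shocks are small, and the interventions that policy makers care about are large. Gonçalves, Herrera, Kilian and Pesavento (2024) show that with an endogenous state an LP may recover the response to an infinitesimal shock and miss the response to a finite one. David, Giacomini, Jiao and Wang (2026), henceforth DGJW, close this gap in micro-macro panels by assuming that the conditional mean is linear in the shock. Their condition holds in linearized heterogeneous-agent models. It excludes size and sign asymmetries, shock-dependent propagation, and global solutions of the same models. The question they leave open is whether state-dependent response functions say anything about the nonlinear economy.

This paper shows that, in a nonparametric class of adjustment-cost models, they determine firms' nonlinear behavior completely. A firm chooses a vector $a$ of stocks, such as capital and debt, and receives

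$$
\pi_0(a,e)+\pi_1(a,e)^\top p-\Phi(z,a),
$$

where $z$ is the previous choice, $e$ is a latent state and $p$ collects aggregate prices. The econometrician sees stocks, prices and one shock, but no profits, costs or productivity. Payoffs are smooth and concave, discounting is known, and the choice is invertible in $e$. We obtain three results.

First, equivalence to first order implies global equivalence (Theorem 1). Suppose the price responses to the shock span the price space and firms' responses satisfy a sign or rank condition. Then the steady state and the marginal LP coefficients identify firms' behavior under every price process on which payoffs remain concave. The price changes may lie far outside the observed range and may follow any time profile. The LPs must use nonlinear functions of a firm's history as outcomes.

Second, shock-dependent propagation is a source of identification. With two or more stocks, the shock changes the matrix that carries past stocks into current ones. Optimization makes these changes symmetric with respect to the curvature of the cost, and enough of them reveal that curvature. The required rank conditions hold for generic exposures $\pi_1$ if the latent state is persistent in every direction, there are at least two prices, and the shock moves prices on impact (Theorem 2).

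Third, finite-shock responses can be estimated without finite shocks (Theorem 3). Let $\sigma$ be the standard deviation of the shock in a panel of $N$ firms and $T$ dates. Over a compact class of economies, matching LP coefficients is consistent uniformly over price processes when $N,T\to\infty$, $\sigma\to0$ and $\sigma^2NT\to\infty$. We do not derive convergence rates or confidence bands for this estimator.

The logic is that a large shock pushes a firm to a pair $(z,a)$ that other firms already occupy for idiosyncratic reasons. Their marginal responses reveal the curvature of the cost there. The difficulty is that neither the latent state nor the exposure of those firms is observed.

The LP literature has treated nonlinearity in three ways. Kolesár and Plagborg-Møller (2025) and Winkler (2026) interpret LP coefficients as averages of marginal effects. DGJW and You (2026) restrict how the shock enters. Gonçalves et al. (2026) and Nikolaishvili (2026) estimate finite-shock responses flexibly under an overlap condition, so the counterfactual shock must lie in the support of the data. We use optimization in place of overlap.

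The closest structural work is Liu, Plagborg-Møller and Tan (2026). Building on Barnichon and Mesters (2020) and Auclert, Bardóczy, Rognlie and Straub (2021), they estimate a parametric heterogeneous-agent block from first-order responses. They allow nonsmooth decisions, which we do not, but any nonlinear prediction from such a block rests on its parametric form. The counterfactuals of McKay and Wolf (2023) concern linearized economies. Caballero and Engel (1999) and Alvarez, Lippi and Oskolkov (2022) link micro adjustment to aggregate dynamics in fixed-cost models with a specified profit function and idiosyncratic process.

Several of our tools have antecedents. Invertibility in a latent state follows Olley and Pakes (1996). Hu and Shum (2012) identify Markov laws with latent states, and Berry and Compiani (2023) use past exogenous variation to instrument endogenous states. Our use of log-density derivatives resembles Matzkin (2008) and Hyvärinen and Morioka (2017). The scalar case uses a positive-eigenfunction argument in the spirit of Hansen and Scheinkman (2009) and Escanciano et al. (2021). Symmetry restrictions on dynamic factor demands go back to Mortensen (1973), and Epstein (1981) studies recovery of the technology from demands known over a range of prices.

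Section 2 gives an example, Section 3 proves identification, Section 4 treats estimation, and Section 5 concludes. The Appendix contains the remaining proofs.

## 2 A Simple Framework: Three DGPs

A firm holds capital $Z_t$ and invests $I_t=Z_t-\lambda Z_{t-1}$, where $0<\lambda<1$. It earns $\{m_0(e_t)+m_1(e_t)p_t\}Z_t$ and pays a smooth cost $\phi(I_t)$, with $\phi''$ between two positive constants. Optimal investment satisfies

$$
\phi'(I_t)=\mathbb E_t\sum_{l\ge0}(\beta\lambda)^l\{m_0(e_{t+l})+m_1(e_{t+l})p_{t+l}\}.
$$

Label the latent state by steady-state investment, so that $I_t=e_t$ when $p\equiv0$. Let a shock of size $\delta$ move the date-$h$ price by $\delta\dot p_h$, and let $\alpha_h(e)$ be the derivative of $I_h$ in $\delta$ at zero when $e_h=e$. The right side above is affine in $\delta$, so

$$
\int_e^{I_h}\phi''(s)\,ds=\delta\,\phi''(e)\,\alpha_h(e). \tag{1}
$$

The finite response is nonlinear in $\delta$ unless $\phi$ is quadratic. It can be computed from the marginal response once $\phi''$ is known up to scale.

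*DGP 1: a transitory surprise.* Let $\dot p=(1,0,0,\dots)$, so that $\alpha_0=m_1/\phi''$. Take any other smooth cost $\tilde\phi$ of the same kind, and set $\tilde m_1=\tilde\phi''\alpha_0$ and $\tilde m_0(e)=\tilde\phi'(e)-\beta\lambda\mathbb E[\tilde\phi'(e_{t+1})\mid e_t=e]$. The steady state and all marginal responses are unchanged, while (1) changes. Finite responses are not identified.

*DGP 2: news, with an i.i.d. latent state.* Let $\dot p=(0,1,0,\dots)$ and let $m_1$ lie between two positive constants. Then $\alpha_1=m_1/\phi''$ and

$$
\phi''(e)\,\alpha_0(e)=\beta\lambda\,\mathbb E[\phi''(e_1)\alpha_1(e_1)\mid e_0=e]. \tag{2}
$$

The right side is constant, so $\phi''$ is proportional to $1/\alpha_0$. Equation (1) becomes $dI_0/d\delta=\alpha_0(I_0)$, as in the transformation model of Horowitz (1996). The marginal response, read across firms, traces out one firm's response across shock sizes. A hump in $\alpha_0$ means that a low-investment firm responds more than proportionally to moderate shocks and with diminishing increments to large ones.

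*DGP 3: news, with a persistent latent state.* Now (2) says that $\phi''$ is a positive eigenfunction of a known positive operator. We show below that this again determines it up to scale.

The example takes $\lambda$ as known, which makes the latent state visible. In general the firm's own persistence is an unknown function and is confounded with the persistence of $e_t$.

## 3 Identification of Finite-Shock Responses

### 3.1 Identification from Marginal Responses

A firm enters date $t$ with observed state $Z_{t-1}\in\mathbb R^n$, learns a latent state $e_t\in\mathbb R^n$, and chooses $Z_t$. We omit the firm index when possible. Prices are deviations from the steady state and lie in a compact convex set $\mathcal P\subset\mathbb R^d$ with $0$ in its interior. A *price process* is any $\mathcal P$-valued process adapted to an aggregate filtration that is independent of the idiosyncratic innovations. The firm maximizes

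$$
\mathbb E\sum_{t\ge0}w_t\,u(Z_{t-1},Z_t,e_t,p_t),\qquad
u(z,a,e,p)=\pi_0(a,e)+\pi_1(a,e)^\top p-\Phi(z,a), \tag{3}
$$

over adapted plans with $\mathbb E\sum_t w_t|Z_t|^2<\infty$. Here $w_t=\prod_{s=0}^{t-1}\beta(p_s)$, and the market discount factor $\beta(p)=\beta+\nu^\top p\in(0,1)$ is known. We normalize $\pi_0$ and $\pi_1$ to vanish at $a=0$. Subscripts $z$, $a$ and $e$ denote derivatives.

**Assumption 1 (Regular economy).**

(i) The gradients $\nabla\Phi$, $\nabla_a\pi_0$ and $\nabla_a\pi_1$ are $C^2$ with bounded first and second derivatives. The matrix $S(z,a)=u_{az}=-\Phi_{az}$ has a bounded inverse.

(ii) For some $\mu>\mu'\ge0$, the function $u+\frac\mu2|a|^2-\frac{\mu'}2|z|^2$ is concave in $(z,a)$ for all $e$ and all $p\in\mathcal P$.

(iii) $e_t=\Gamma(e_{t-1},\eta_t)$, with $\eta_t$ i.i.d. over firms and dates. The map $\Gamma$ is $C^1$ in $e$ with $\sup\|\Gamma_e\|<1$, and $\Gamma(0,\eta_t)$ has all moments. The transition density $\varrho(e'\mid e)$ is positive and $C^2$.

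(iv) When $p\equiv0$, the optimal rule $Z_t=\kappa(Z_{t-1},e_t)$ is $C^2$ with bounded first and second derivatives, and $\bar\lambda=\sup\|\kappa_z\|<1$. For each $z$, the map $\kappa(z,\cdot)$ is a diffeomorphism of $\mathbb R^n$, with inverse $\mathsf e(z,\cdot)$.

Lemma A.1 shows that the optimal plan is the unique plan at which the Euler residual

$$
R_t(Z)=u_a(Z_{t-1},Z_t,e_t,p_t)+\beta(p_t)\,\mathbb E_t\,u_z(Z_t,Z_{t+1}) \tag{4}
$$

vanishes at all dates. Lemma A.2 shows that $\kappa(\cdot,e)$ is also a diffeomorphism, whose inverse we denote by $\zeta(\cdot,e)$. Any two of $z$, $a$ and $e$ are therefore global coordinates on the surface $a=\kappa(z,e)$. Functions on this surface are written in the observed coordinates $(z,a)$ unless $e$ is displayed.

In the steady state, $Z_t$ is a second-order Markov process. The density of $Z_t=a$ given $Z_{t-1}=z$ and $Z_{t-2}=y$ is

$$
f(a\mid z,y)=\varrho\big(\mathsf e(z,a)\mid\mathsf e(y,z)\big)\,|\det\mathsf e_a(z,a)|, \tag{5}
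$$

which is positive and $C^1$. Let $(PF)(z,a)=\int F(a,a')f(a'\mid a,z)\,da'$, and let $V(z,e)$ be the steady-state value function. With $e'$ denoting next period's latent state, define on the surface

$$
\Lambda=\kappa_z,\qquad
C=-u_{aa}-\beta\,\mathbb E[V_{zz}(a,e')\mid e],\qquad
B=\nabla_a\pi_1+\mathbb E[V_z(a,e')\mid e]\,\nu^\top .
$$

These are the firm's own persistence, the curvature of its objective at $p=0$, and its $n\times d$ exposure to prices. By Lemma A.2, $C$ is symmetric and positive definite, and $S=C\Lambda$.

**Assumption 2 (Small exogenous shocks).** In the observed economy, firms start from the steady state and face

$$
p_t=\sigma\sum_{j\ge0}\Psi_j\xi_{t-j}+\epsilon_t,\qquad \sum_j\|\Psi_j\|<\infty,\qquad |\epsilon_t|\le K\sigma^2 .
$$

The vectors $\xi_t$ generate the aggregate filtration. They are bounded and i.i.d., with mean zero and identity covariance. The econometrician observes $X_t=\sigma\xi_{1t}$.

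Throughout, $K$ denotes a generic constant. Let $\dot p_h$ be the first column of $\Psi_h$, and write $Mx=P(\Lambda^\top x)$. Define

$$
\alpha_h=C^{-1}\sum_{l\ge0}\beta^l(M^lB)\,\dot p_{h+l},
\qquad\text{so that}\qquad
C\alpha_h=B\dot p_h+\beta P(S^\top\alpha_{h+1}). \tag{6}
$$

This is the marginal shift of the decision rule $h$ dates after the shock. The total marginal response of an individual firm is

$$
D_h=\Lambda(Z_{h-1},Z_h)D_{h-1}+\alpha_h(Z_{h-1},Z_h),\qquad D_{-1}=0. \tag{7}
$$

For the outcome $Z_{t+h}$, the response function of DGJW in the linearized economy is $g_h(z)=\mathbb E[D_h\mid Z_{-1}=z]$.

**Proposition 1 (What LPs estimate).** *Under Assumptions 1 and 2, let $Y_{t+h}=\varphi(Z_{t-2},\dots,Z_{t+h})$, with $\varphi$ smooth and compactly supported. Then, uniformly in $t\geq 0$,*

$$
\frac{\mathbb E[X_tY_{t+h}]}{\mathbb E[X_t^2]}=\gamma_h(\varphi)+O(\sigma),\qquad
\gamma_h(\varphi)=\mathbb E\sum_{l=0}^h\nabla_{Z_l}\varphi(Z_{-2},\dots,Z_h)^\top D_l,
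$$

*where the last expectation is taken in the steady state. The LP coefficient of $p_{t+h}$ is $\dot p_h+O(\sigma)$.*

The dependence of $\varphi$ on $(Z_{t-2},Z_{t-1})$ plays the role of the shock-state interaction. Fix $H\ge1$. The *first-order data* of an economy consist of the steady-state law of $(Z_{-2},Z_{-1},Z_0)$, the functionals $\gamma_0,\dots,\gamma_H$, and the vectors $\dot p_0,\dots,\dot p_{H-1}$.

We need one more object. The marginal effect of the shock on persistence at horizon $h$, holding $(z,a)$ fixed, is

$$
\dot\Lambda_h=\partial_z\alpha_h+(\partial_a\alpha_h)\Lambda-\partial_a\Lambda[\alpha_h],
$$

where $\partial_aF[v]=\sum_mv_m\,\partial F/\partial a_m$. It measures shock-dependent propagation.

**Assumption 3 (Informative responses).** The vectors $\dot p_0,\dots,\dot p_{H-1}$ span $\mathbb R^d$, and either (a) or (b) holds.

(a) $n=1$ and $\Lambda>0$. The function $y\mapsto\alpha_0(y,z)$ is nonconstant for a dense set of $z$. There are weights $\omega_h$ with $\sum_{h<H}\omega_h\dot p_h=0$ such that $\alpha^+=\sum_{h<H}\omega_h\alpha_{h+1}$ lies between two positive constants.

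(b) $n\ge2$, and the following hold for a dense set of $(z,a)$.

- (b1) The $(n+1)^2$ entries of $(1,\alpha_0(y,z))\otimes(1,\nabla_a\log f(a\mid z,y))$ are linearly independent functions of $y$.
- (b2) The matrices $\Lambda^{-1}\dot\Lambda_h$, $h\le H$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Theorem 1 (First-order equivalence implies global equivalence).** *Let an economy of the form (3) satisfy Assumptions 1 and 3. Let a second one, marked by tildes, have the same $n$, $\mathcal P$ and discounting, satisfy Assumption 1, and generate the same first-order data. Then, after a relabeling of the latent state:*

*(i) the economies have the same latent process, the same rule $\kappa$, and the same firm-level responses $D_0,\dots,D_H$;*

*(ii) $\tilde S=\theta S$ and $\tilde B=\theta B$ for a constant $\theta>0$;*

*(iii) for every price process and every initial state, the joint law of the optimal plan, the latent path and the aggregate history is the same in both economies.*

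*Proof.* **Step 1: separating own persistence from latent persistence.** The economies share $f$, and hence $P$ and the steady-state law of every finite history. Since $f>0$, these laws have full support.

Let $\Delta$ denote the difference between the economies, and regard $\Delta D_h$ as a $C^1$ function of the observed history. Suppose that $\Delta D_l=0$ for $l<h$. Equality of $\gamma_h$ gives $\mathbb E[\nabla_{Z_h}\varphi^\top\Delta D_h]=0$ for every $\varphi$. Write $(y,z,a)$ for $(Z_{h-2},Z_{h-1},Z_h)$. Integration by parts in $a$ and continuity give

$$
\operatorname{div}_a\{f(a\mid z,y)\,\Delta D_h\}=0\quad\text{at every history.} \tag{8}
$$

In case (a), $f\,\Delta D_h$ is constant in $a$. It is also integrable in $a$, because in each economy $\Lambda$ is bounded and $\alpha_h$ grows at most linearly in $(z,e)$. So $\Delta D_h=0$, by induction for all $h\le H$. At $h=0$ this gives $\Delta\alpha_0=0$. At $h=1$ it gives

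$$
\Delta\alpha_1(z,a)+\Delta\Lambda(z,a)\,\alpha_0(y,z)=0\quad\text{for all }y.
$$

Thus $\Delta\Lambda=0$ on a dense set, and by continuity everywhere. Equation (7) then gives $\Delta\alpha_h=0$ for $h\le H$.

In case (b), put $\ell=\nabla_a\log f$, so that (8) reads $\operatorname{div}_a\Delta D_h+\ell^\top\Delta D_h=0$. At $h=0$, the vector $\Delta D_0=\Delta\alpha_0(z,a)$ does not depend on $y$. The entries of $(1,\ell)$ are linearly independent by (b1), so $\Delta\alpha_0=0$ on a dense set and hence everywhere. At $h=1$ the equation is

$$
\operatorname{div}_a\Delta\alpha_1+\sum_i(\operatorname{div}_a\Delta\Lambda_{\cdot i})\,\alpha_{0,i}(y,z)+\ell^\top\Delta\alpha_1+\ell^\top\Delta\Lambda\,\alpha_0(y,z)=0 .
$$

This is a linear relation among the functions in (b1), so $\Delta\Lambda=0$ and $\Delta\alpha_1=0$. For $h\ge2$ we then have $\Delta D_h=\Delta\alpha_h(z,a)$, and the argument for $h=0$ applies.

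In both cases, define a diffeomorphism $\psi$ by $\tilde\kappa(0,\psi(e))=\kappa(0,e)$. The maps $\kappa(\cdot,e)$ and $\tilde\kappa(\cdot,\psi(e))$ solve $\partial a/\partial z=\Lambda(z,a)$ with the same value at $z=0$. Since $\Lambda$ is $C^1$, uniqueness for ordinary differential equations along rays shows that they coincide. Hence $\tilde{\mathsf e}=\psi\circ\mathsf e$, and by (5) the process $\psi(e_t)$ has the transition law of $\tilde e_t$. This proves (i).

**Step 2(a): curvature with one stock.** The ratio $\theta=\tilde S/S=\tilde C/C$ is continuous and lies between two positive constants. Summing (6) with the weights $\omega_h$ eliminates the unknown exposure:

$$
C\sum_{h<H}\omega_h\alpha_h=\beta P(S\alpha^+),\qquad
\theta C\sum_{h<H}\omega_h\alpha_h=\beta P(\theta S\alpha^+).
$$

Therefore $\hat P\theta=\theta$ for the Markov kernel $\hat PF=P(FS\alpha^+)/P(S\alpha^+)$. The density of $\hat P$ relative to $P$ lies in $[1/K_0,K_0]$ for some $K_0$.

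Run the chain $s_t=(Z_{t-1},e_t)$ under $\hat P$ from a fixed point, and put $v_t=|e_t|+c|Z_{t-1}|$. For small $c>0$, Assumption 1(iii)-(iv) gives $v_{t+1}\le\rho v_t+|\Gamma(0,\eta_{t+1})|+K$ under $P$, with $\rho<1$. Under $\hat P$, for every $r\ge1$, it follows that

$$
\|v_{t+1}\|_{L^r}\le K_0^{1/r}\big(\rho\|v_t\|_{L^r}+K_r\big).
$$

Choose $r$ with $K_0^{1/r}\rho<1$. Then these norms are bounded, so some compact set contains $s_t$ with probability at least $1/2$ at every date.

Suppose $\theta$ is not constant. Two steps of $P$ have full support, so the continuous function $s\mapsto\mathbb E_P[(\theta(s_2)-\theta(s))^2\mid s_0=s]$ is positive. It is thus bounded away from zero on that compact set. Consequently $\mathbb E_{\hat P}[(\theta(s_{2t+2})-\theta(s_{2t}))^2]$ is bounded away from zero in $t$. But these terms are summable, because $\theta(s_{2t})$ is a bounded martingale. So $\theta$ is constant.

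**Step 2(b): curvature with several stocks.** The matrix $G=S^\top\Lambda=\Lambda^\top C\Lambda$ is symmetric and positive definite at every $(z,a)$. Differentiating it in $a$ in the direction $\alpha_h$ shows that

$$
\partial_aS^\top[\alpha_h]\,\Lambda+S^\top\partial_a\Lambda[\alpha_h]\quad\text{is symmetric.} \tag{9}
$$

By Lemma A.2, $C\alpha_h=\nabla_aW_h(a,e)$ for a scalar function $W_h$. Hence $S^\top\alpha_h=\Lambda^\top C\alpha_h$ is the gradient in $z$ of $W_h(\kappa(z,e),e)$. Its Jacobian in $z$ at fixed $e$ is therefore symmetric. That Jacobian equals

$$
-\partial_a\Phi_{zz}[\alpha_h]+\partial_aS^\top[\alpha_h]\,\Lambda+S^\top\{\partial_z\alpha_h+(\partial_a\alpha_h)\Lambda\},
$$

where we used the symmetry of the third derivatives of $\Phi$. The first term is symmetric. Subtracting (9), we find that $S^\top\dot\Lambda_h$ is symmetric.

Put $T_h=\Lambda^{-1}\dot\Lambda_h$, which is common to both economies by Step 1. We have shown that $GT_h=T_h^\top G$, and likewise $\tilde GT_h=T_h^\top\tilde G$. So $G^{-1}\tilde G$ commutes with every $T_h$. This matrix has positive real eigenvalues, and each of its eigenspaces is invariant under all the $T_h$. By (b2) it is a multiple of the identity on a dense set, and hence everywhere. Thus $\tilde S=\theta S$ for a positive $C^1$ function $\theta(z,a)$.

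Both $S$ and $\theta S$ are mixed Hessians, so both satisfy $\partial_{z_l}S_{\cdot i}=\partial_{z_i}S_{\cdot l}$. It follows that

$$
(\partial_{z_l}\theta)\,S_{\cdot i}=(\partial_{z_i}\theta)\,S_{\cdot l}.
$$

For $i\ne l$ these columns are linearly independent, so $\nabla_z\theta=0$. The same argument on rows gives $\nabla_a\theta=0$. So $\theta$ is constant. (The last two paragraphs use the argument of Schur's lemma and the classical fact that, in dimension four or more, a multiple of a symplectic form is closed only if the factor is constant.)

**Step 3: exposures.** We now have $\tilde S=\theta S$ and $\tilde C=\theta C$. For $h<H$, equation (6) gives $\tilde B\dot p_h=\theta B\dot p_h$. These price vectors span $\mathbb R^d$, which proves (ii).

**Step 4: the nonlinear Euler equation.** At any $(a,e)$, the steady-state Euler equation and the envelope formula give

$$
u_a(\zeta(a,e),a,e,0)=-\beta\,\mathbb E[V_z(a,e')\mid e],\qquad V_z(a,e')=u_z(a,\kappa(a,e')).
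$$

Substitute these into (4), and use the fact that $u_{az}=S$ depends on neither $e$ nor $p$. For every plan and every price process,

$$
R_t(Z)=B(Z_t,e_t)\,p_t+\int_{\zeta(Z_t,e_t)}^{Z_{t-1}}S(z,Z_t)\,dz
+\beta(p_t)\,\mathbb E_t\int_{\kappa(Z_t,e_{t+1})}^{Z_{t+1}}S(Z_t,a)^\top da, \tag{10}
$$

where the integrals run along line segments. By (i) and (ii), $\tilde R_t=\theta R_t$. Lemma A.1 now gives (iii). ∎

**Remark 1 (Interpretation).** Equation (10) is exact, yet every object in it comes from the first-order data. Solving $R_t=0$ under two price processes and conditioning on $Z_{t-1}=z$ gives the finite-shock state-dependent response. The payoff itself is not identified, but all payoffs consistent with the data imply the same behavior.

**Remark 2 (General equilibrium).** A large shock need not move prices proportionally, and the theorem does not identify the rest of the economy. Close the model with any given conditions that link prices to aggregate shocks and to the cross-sectional distribution of firms' observed histories. These may include market clearing, a lower bound on interest rates, or regime changes. By (iii), the two economies then have the same set of $\mathcal P$-valued equilibria. Given such a closure, the dependence of aggregate responses on shock size and on past aggregate conditions is identified.

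### 3.2 Economic Content of the Identifying Conditions

The weights in Assumption 3(a) combine horizons of the observed price response into pure news, a path with no impact effect. Suppose that $d=1$, $\Lambda>0$, and $B$ lies between two positive constants. Let $\dot p_h$ be positive and strictly log-concave, as is $(h+1)\rho^h$. The weights $(\dot p_1,-\dot p_0)$ produce the path $\dot p_1\dot p_l-\dot p_0\dot p_{l+1}$, which is zero at $l=0$ and positive afterwards. The sign condition then follows from (6). DGP 1 shows that the condition on the weights cannot be dropped.

With several stocks, no sign restriction is needed and identification is typical. Give the exposures $\pi_1$ allowed by Assumption 1(i) the complete norm $|\nabla_a\pi_1(0,0)|+\sup|D\nabla_a\pi_1|+\sup|D^2\nabla_a\pi_1|$. Those satisfying Assumption 1(ii) form an open set.

**Theorem 2 (Generic identification).** *Let $n\ge2$ and $d\ge2$. Fix $\Phi$, $\pi_0$ and a latent process satisfying Assumption 1, with $\nabla_e\nabla_{e'}\log\varrho$ nonsingular everywhere. Fix a summable price response such that $\dot p_0\ne0$ and $\dot p_0,\dots,\dot p_{H-1}$ span $\mathbb R^d$. Then Assumption 3(b), and hence the conclusion of Theorem 1, holds on a dense $G_\delta$ subset of the exposures satisfying Assumption 1.*

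The condition on $\varrho$ holds for a Gaussian VAR(1) with a nonsingular autoregressive matrix.

#### 3.2.1 Admissible DGPs

*(i) Investment in several stocks.* Let $\Phi=\phi(a-\lambda z)$ with $0<\lambda<1$, where $\phi$ is any $C^3$ strongly convex function on $\mathbb R^n$ with bounded second and third derivatives. Let $e_t$ be a contracting Gaussian VAR(1), and set $\pi_0=a^\top\{\nabla\phi(e)-\beta\lambda\mathbb E[\nabla\phi(e')\mid e]\}$. Then $\kappa=\lambda z+e$. The inequality $|a-\lambda z|^2\ge(1-\lambda)(|a|^2-\lambda|z|^2)$ gives Assumption 1(ii) for exposures that are linear in $a$, however large $\mathcal P$ is, and for all nearby exposures.

*(ii) Decreasing returns and wedges.* Assumption 1(ii) holds with $\mu'=0$ whenever $\Phi$ is convex and profits are uniformly strongly concave. Profits are never measured, so they may include taxes, agency costs or smooth costs of leverage. Assumption 1(iv) must then be checked separately.

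#### 3.2.2 Inadmissible DGPs

*(i) Adjustment costs that depend on the latent state.* In Section 2, add a small smooth cost $\chi(I_t-e_t)\ge0$ that vanishes near zero. The first-order data are unchanged, but the finite response changes once $I_t-e_t$ reaches a point where $\chi'\ne0$. Some exclusion restriction is therefore necessary. Ours rules out financing costs that depend jointly on adjustment and on latent productivity, as in Ottonello and Winberry (2020).

*(ii) Unknown nonlinearity in prices.* A profit term that vanishes for small $p$ leaves no trace in the first-order data. The vector $p$ may contain known transformations of market prices, but profits must be affine in it.

*(iii) Inaction and corners.* Fixed costs and binding firm-level constraints violate smoothness and invertibility. Our results do not cover them.

## 4 Estimation

We observe $N$ randomly sampled firms over $T$ dates. For each $h\le H$, take a countable family of test functions that is dense in the $C^1$ norm among the smooth compactly supported ones. List their steady-state means, their coefficients $\gamma_h(\varphi)$, and the coordinates of $\dot p_0,\dots,\dot p_{H-1}$ as $m_1(\vartheta),m_2(\vartheta),\dots$, where $\vartheta$ indexes the economy. Let $\hat m_k$ be the corresponding sample mean, or the pooled OLS slope on $X_t$ in a regression with an intercept. The estimator is

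$$
\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\sum_{k\ge1}2^{-k}\min\{1,|\hat m_k-m_k(\vartheta)|\}. \tag{11}
$$

**Assumption 4 (Compact class).** $\Theta$ is a compact metric space of economies that satisfy Assumption 1 with common bounds and a common law of $\eta$. The variable $\sup_\vartheta|\Gamma_\vartheta(0,\eta)|$ has all moments. The gradients in Assumption 1(i) are continuous in $\vartheta$ for the norm $\sup_x|F(x)|/(1+|x|)$. The map $\Gamma_\vartheta$ is continuous in $\vartheta$ pointwise, and $\dot p(\vartheta)$ is continuous in $\ell^1$.

The class may be infinite-dimensional. Write $F_\vartheta(\varphi,p)=\mathbb E_\vartheta\,\varphi(Z_{-2},\dots,Z_h)$ when firms start from the steady state and face the price process $p$ from date $0$. Differences of such quantities give finite-shock responses weighted by the pre-shock state.

**Theorem 3 (Large responses from small shocks).** *Let Assumption 4 hold, and let the true economy $\vartheta_0\in\Theta$ satisfy Assumptions 2 and 3. Suppose that $N,T\to\infty$, $\sigma\to0$ and $\sigma^2NT\to\infty$. Then, for each $k$,*

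$$
\hat m_k-m_k(\vartheta_0)=O_p\big(\sigma+T^{-1/2}+N^{-1/2}+(\sigma^2NT)^{-1/2}\big),
$$

*and for every horizon $h$ and every Lipschitz $\varphi$,*

$$
\sup_p|F_{\hat\vartheta}(\varphi,p)-F_{\vartheta_0}(\varphi,p)|\to_p0,
$$

*where the supremum is over all price processes.*

Observed prices stay within $O(\sigma)$ of zero while $\mathcal P$ is fixed. Overlap therefore eventually fails for every fixed nonzero price change covered by the theorem.

## 5 Conclusion

Linearity in the shock is one way to give state-dependent LPs a finite-shock interpretation, and optimization is another. In smooth adjustment-cost economies with an invertible latent state and informative responses, the marginal effects of one shock across firms determine firms' responses to large price changes. Convergence rates, confidence bands, and models with inaction remain open.

## Appendix: Auxiliary Results and Proofs

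Assumption 1 is maintained. Write $\|Z\|_t^2=\mathbb E_t\sum_{s\ge t}(w_s/w_t)|Z_s|^2$, with inner product $\langle\cdot,\cdot\rangle_t$. Since $\mathcal P$ is compact, $\beta(p)$ is bounded away from $0$ and $1$.

**Lemma A.1 (Optimal plans).** *For every price process and square-integrable initial state, there is a unique optimal plan $Z$. It is the only plan with $R(Z)=0$, and it depends on the idiosyncratic innovations only through the initial state and the latent path. Any plan $Z'$ that starts from $Z_{t-1}$ at date $t$ satisfies*

$$
\|Z'-Z\|_t\le\|R(Z')\|_t/(\mu-\mu'). \tag{A.1}
$$

*Proof.* The payoff has quadratic growth and a Lipschitz gradient. The objective is therefore continuous and differentiable on the Hilbert space of plans, with gradient $R$. Let $\Delta=Z'-Z$ for two plans with $\Delta_{t-1}=0$. Assumption 1(ii) gives, at each date $s$,

$$
-\{\nabla_{z,a}u(Z'_{s-1},Z'_s,e_s,p_s)-\nabla_{z,a}u(Z_{s-1},Z_s,e_s,p_s)\}^\top(\Delta_{s-1},\Delta_s)\ge\mu|\Delta_s|^2-\mu'|\Delta_{s-1}|^2 .
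$$

Multiply by $w_s/w_t$, sum over $s\ge t$, and use $w_{s+1}\le w_s$ to obtain

$$
-\langle R(Z')-R(Z),\Delta\rangle_t\ge(\mu-\mu')\|\Delta\|_t^2 .
$$

So the objective is strongly concave, and its unique maximizer is the unique zero of $R$. The Cauchy-Schwarz inequality gives (A.1).

Finally, solve the problem in the filtration generated by the initial state, the latent path and aggregate information. By the Markov property and independence, this solution also has $R=0$ in the filtration that includes the $\eta_t$. ∎

**Lemma A.2 (Steady-state objects).** *We have $V_z(z,e)=u_z(z,\kappa(z,e))$. The matrix $C$ is symmetric and bounded, $C\succeq(\mu-\mu')I$, and $S=C\Lambda$. The matrix $\Lambda^{-1}$ is bounded, and $\kappa(\cdot,e)$ is a diffeomorphism. Each $\alpha_h$ is $C^1$, and in the coordinates $(z,e)$ it and its derivative grow at most linearly. Finally, $C\alpha_h=\nabla_aW_h(a,e)$ for a scalar function $W_h$.*

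*Proof.* By Assumption 1(ii), the objective minus $\frac{\mu'}2|Z_{-1}|^2$ is jointly concave in $Z_{-1}$ and the plan. So $V-\frac{\mu'}2|z|^2$ is concave in $z$. Holding the plan fixed gives a smooth function that touches it from below. A concave function with such a minorant is differentiable at the point of contact, with the same gradient (Benveniste and Scheinkman, 1979). This gives the formula for $V_z$.

It follows that $V_{zz}=u_{zz}+S^\top\Lambda$ is bounded, symmetric and at most $\mu'I$, which gives the claims about $C$. Differentiating $u_a+\beta\mathbb E[V_z(a,e')\mid e]=0$ in $z$ gives $S=C\Lambda$. Thus $\Lambda^{-1}=S^{-1}C$ is bounded. By Hadamard's theorem, a $C^1$ map of $\mathbb R^n$ whose Jacobian has a bounded inverse is a diffeomorphism.

Start the steady-state dynamics at $(Z_0,e_0)=(a,e)$, and let $J_l=\partial Z_l/\partial a$. Then

$$
(M^lB)(a,e)=\mathbb E[J_l^\top B(Z_l,e_l)]. \tag{A.2}
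$$

The two contraction conditions imply that, uniformly in $l$, the derivatives of $(Z_l,e_l)$ and of $J_l$ in $(a,e)$ are bounded and $\|(Z_l,e_l)\|_{L^r}\le K_r(1+|a|+|e|)$. The function $B(a,e)$ has bounded continuous derivatives. Hence $M^lB$ is $C^1$, and it and its derivative are bounded by $K(1+|a|+|e|)$ uniformly in $l$. Also $C^{-1}=\Lambda S^{-1}$ has bounded continuous derivatives in $(z,e)$. The claims about $\alpha_h$ follow from (6).

Last, $B=\nabla_ab$ for $b=\pi_1+\mathbb E[V(a,e')\mid e]\,\nu$. By (A.2) we may take $W_h=\sum_l\beta^l\,\mathbb E[b(Z_l,e_l)]^\top\dot p_{h+l}$. ∎

**Lemma A.3 (Expansion).** *Let $p_t=\sigma v_t+\epsilon_t$, where $v_t$ and $\epsilon_t$ are adapted aggregate processes with $|v_t|\le K$ and $|\epsilon_t|\le K\sigma^2$. Start the firm from the steady state, and let $Z^0$ be its path when $p\equiv0$. Define*

$$
A_t=C^{-1}\sum_{l\ge0}\beta^l(M^lB)\,\mathbb E_tv_{t+l},\qquad
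\dot Z_t=\Lambda\dot Z_{t-1}+A_t,\qquad\dot Z_{-1}=0,
$$

*with $\Lambda$ and $A_t$ evaluated at $(Z^0_{t-1},e_t)$. Then, uniformly in $t$, $\|Z_t-Z^0_t\|_{L^r}=O(\sigma)$ for each $r$, and $\|Z_t-Z^0_t-\sigma\dot Z_t\|_{L^2}=O(\sigma^2)$. Under Assumption 4 the constants are uniform over $\Theta$.*

*Proof.* Fix $t$ and put $L_t=1+|Z_{t-1}|+|e_t|$. Let $Z'$ follow $\kappa$ from $(Z_{t-1},e_t)$. By (10), $R_s(Z')=B(Z'_s,e_s)p_s$. So (A.1) gives

$$
|Z_t-\kappa(Z_{t-1},e_t)|\le K\sigma L_t .
$$

When $\bar\lambda+K\sigma<1$, this bounds all moments of $Z_t$ uniformly in $t$. Comparing with $Z^0_t=\kappa(Z^0_{t-1},e_t)$ gives the first claim.

Now define $\dot Z'$ along $Z'$ by the recursion in the statement, with $\dot Z'_{t-1}=0$. The term of order $\sigma$ in $R_s(Z'+\sigma\dot Z')$ is

$$
S\dot Z'_{s-1}+u_{aa}\dot Z'_s+\beta\,\mathbb E_s[u_{zz}\dot Z'_s+S^\top\dot Z'_{s+1}]+Bv_s
=-CA_s+\beta\,\mathbb E_s[S^\top A_{s+1}]+Bv_s=0,
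$$

where derivatives inside $\mathbb E_s$ are evaluated at date $s+1$. The conditional $L^4$ norms of $Z'_s$, $e_s$ and $\dot Z'_s$ are at most $KL_t$. By Assumption 1(i), the Taylor remainder then has $\|\cdot\|_t$-norm at most $K\sigma^2L_t^2$. Inequality (A.1) gives

$$
|Z_t-\kappa(Z_{t-1},e_t)-\sigma A_t(Z_{t-1},e_t)|\le K\sigma^2L_t^2 .
$$

Expand $\kappa$ and $A_t$ around $Z^0_{t-1}$ and use the first claim. The error $U_t=Z_t-Z^0_t-\sigma\dot Z_t$ satisfies $\|U_t\|_{L^2}\le\bar\lambda\|U_{t-1}\|_{L^2}+K\sigma^2$, which gives the second claim. ∎

**Proof of Proposition 1.** Apply Lemma A.3 with $v_t=\sum_j\Psi_j\xi_{t-j}$. A Taylor expansion of $\varphi$ gives

$$
Y_{t+h}=Y^0_{t+h}+\sigma\sum_{l\ge-h}c_{t,l}^\top\xi_{t-l}+O_{L^2}(\sigma^2). \tag{A.3}
$$

Here $Y^0_{t+h}$ and $c_{t,l}$ are functions of the steady-state path, so they are independent of $\xi$. Summability of $\Psi_j$ and $\bar\lambda<1$ give $\sum_l\sup_t\|c_{t,l}\|_{L^2}<\infty$. By (6) and (7), the first coordinate of $c_{t,0}$ has mean $\gamma_h(\varphi)$. Multiply (A.3) by $X_t/\sigma^2$ and take expectations. The claim for prices follows directly from Assumption 2. ∎

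**Proof of Theorem 2.** The objects $\kappa$, $f$, $\Lambda$, $S$ and $C$ do not depend on $\pi_1$. By (6) and (A.2), the values of $\alpha_h$ and $\dot\Lambda_h$ at a point are continuous affine functions of $\pi_1$. Their linear parts are obtained by replacing $B$ with $\nabla_a\pi_1$.

Fix $(z,a)$. We show that (b1) and (b2) hold there on an open dense set of exposures. Baire's theorem, applied to a countable dense set of points, then completes the proof. We use the fact that the preimage of an open dense set under a continuous affine surjection onto a Euclidean space is open and dense. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$.

*Condition (b1).* By (5), the Jacobian of $y\mapsto\ell(y)=\nabla_a\log f(a\mid z,y)$ is the product of $\mathsf e_a(z,a)^\top$, the mixed Hessian of $\log\varrho$, and $-(\mathsf e_a\Lambda)(y,z)$. All three are nonsingular, so $\ell$ has open range. Choose $(n+1)^2$ distinct points $y_r$, divided into $n+1$ groups of equal size, such that the values $\ell(y_r)$ within each group are affinely independent.

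Consider the determinant of the matrix with rows $(1,\alpha_0(y_r,z))\otimes(1,\ell(y_r))$. It is a polynomial in the values $\alpha_0(y_r,z)$. It is nonzero when these values are constant within groups and affinely independent across groups. So it is nonzero on an open dense set of values, and it suffices to show that $\pi_1\mapsto(\alpha_0(y_r,z))_r$ is onto.

The points $e^r=\mathsf e(y_r,z)$ are distinct, because $\kappa(\cdot,e)$ is injective. Take

$$
\pi_1(\cdot,e)=\sum_r\chi\big((e-e^r)/\tau\big)\,b_r(\cdot),
$$

with $b_r$ smooth and compactly supported, up to an additive constant. For $l\ge1$, the variable $e_l$ in (A.2) has a density. By dominated convergence, the terms with $l\ge1$ in (6) vanish as $\tau\to0$. The linear part of $\alpha_0(y_r,z)$ thus tends to $C^{-1}\nabla b_r(z)\dot p_0$, which is arbitrary because $\dot p_0\ne0$. A linear map with dense range in a Euclidean space is onto.

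*Condition (b2).* Choose $j<H$ such that $\dot p_0$ and $\dot p_j$ are linearly independent. Take $\pi_1(\cdot,e)=\chi((e-\mathsf e(z,a))/\tau)\,b(\cdot)$, with $b$ as above and $\nabla b(a)=0$. The Hessians $Q_h$ of $b^\top\dot p_h$ at $a$, for $h\in\{0,j\}$, can be any two symmetric matrices.

The matrix $\dot\Lambda_h$ involves only $\alpha_h$ and its derivative at fixed $e$, so $\chi$ is never differentiated. As $\tau\to0$, the terms with $l\ge1$ again vanish, and the linear part of $GT_h=S^\top\dot\Lambda_h$ tends to $\Lambda^\top Q_h\Lambda$. Hence $\pi_1\mapsto(T_0,T_j)$ maps onto all pairs of matrices that are self-adjoint for the inner product $G$.

Among these, consider the pairs in which $T_0$ has distinct eigenvalues and $T_j$ has no zero entry in the eigenbasis of $T_0$. They form an open dense set. An invariant subspace of such a $T_0$ is spanned by some of its eigenvectors, and no such proper nonzero subspace is invariant under $T_j$. ∎

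**Proof of Theorem 3.** *Step 1: the moments.* Average (A.3) over firms. The OLS slope equals $\sigma^{-1}T^{-1}\sum_t(\xi_{1t}-\bar\xi_1)\bar Y_{t+h}$, divided by a term that is $1+O_p(T^{-1/2})$.

The cross-sectional mean of $Y^0_{t+h}$ is independent of $\xi$, has constant expectation, and has variance $O(1/N)$. It contributes $O_p((\sigma^2NT)^{-1/2})$. The remainder in (A.3) contributes $O_p(\sigma)$.

For each $l$, the variables $\bar c_{t,l}^\top\{\xi_{t-l}\xi_{1t}-\mathbb E[\xi_{t-l}\xi_{1t}]\}$ are uncorrelated over $t$. Their time averages, summed over $l$, are $O_p(T^{-1/2})$ by the summability noted after (A.3). The correction for $\bar\xi_1$ in this term has the same order. What is left is the time average of the first coordinate of $\bar c_{t,0}$, which is $\gamma_h(\varphi)+O_p(N^{-1/2})$. Price LPs are handled in the same way, and sample means have error $O_p(\sigma+N^{-1/2})$.

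*Step 2: continuity in $\vartheta$.* Let $\vartheta_k\to\vartheta$, and drive all economies by the same $\eta$. By contraction and dominated convergence, the latent paths converge in $L^2$ at each date, with uniformly bounded moments. This holds both from a fixed starting point and in the steady state.

Write $\|\cdot\|$ for the unconditional discounted norm. Insert the $\vartheta$-optimal plan $Z$ into the Euler equation of $\vartheta_k$. By Assumption 4, the residual has norm at most

$$
o(1)\big(1+\|Z\|+\|e\|+\|Z_{-1}\|_{L^2}\big)+K\big(\|e^{k}-e\|+\|Z^{k}_{-1}-Z_{-1}\|_{L^2}\big).
$$

Applying (A.1) to the zero plan bounds $\|Z\|$ uniformly over price processes.

With $p\equiv0$ and a fixed starting point, (A.1) now shows that $\kappa_{\vartheta_k}\to\kappa_\vartheta$ pointwise. By contraction, the steady-state paths converge in $L^2$. A second application of (A.1) shows that $F_\vartheta(\varphi,p)$ is continuous in $\vartheta$, uniformly in $p$.

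By Lemma A.3, the marginal response of $\mathbb E\varphi$ to one price at one date is a uniform limit of difference quotients of $F_\vartheta$. It is therefore continuous in $\vartheta$, and it is bounded uniformly over dates. The coefficient $\gamma_h(\varphi)$ is the sum of these responses weighted by $\dot p(\vartheta)$, so it is continuous too. Thus every $m_k$ is continuous.

*Step 3: consistency.* By Step 1, the criterion (11) converges uniformly in probability to the continuous function $\sum_k2^{-k}\min\{1,|m_k(\vartheta_0)-m_k(\vartheta)|\}$. By compactness, the distance from $\hat\vartheta$ to the zero set of this function tends to zero in probability. Every economy in that set has the true first-order data. By Theorem 1, the continuous function $\vartheta\mapsto\sup_p|F_\vartheta(\varphi,p)-F_{\vartheta_0}(\varphi,p)|$ vanishes there, and the claim follows. ∎
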